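# The Cost of Constrained Estimation under a Low-Rank Missing Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability weighting under a low-rank logistic missing mechanism calls for truncating the extreme log-odds. One may winsorize an initial fit, or impose the truncation level as a constraint in the nuclear-norm regularized likelihood. We determine the convergence rate of the second method. For a bounded $n\times n$ predictor matrix of rank $r$ and baseline observation probability $p$, its mean squared error is at most of order $(np)^{-3/(r+3)}$, and this order is attained for generic latent factors. Direct winsorization achieves $(np)^{-1}$, so it is polynomially better at every rank. Under sparse observation and a truncation level above $\log 16$, even oracle tuning does not close the worst-case gap. The rate comes from a sharp bound on the singular values of winsorized low-rank matrices.

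**Keywords:** Low-rank; Missing; Nuclear-norm; Winsorization.

## 1 Introduction

In many matrix completion problems the entries are observed with very unequal probabilities. A common adjustment is to estimate these probabilities and weight the observed entries by their inverses. Building on one-bit matrix completion (Davenport et al., 2014), Mao, Wong and Chen (2021) model the log-odds of observation as a mean effect plus a low-rank matrix $Z_\star$. Related mechanisms are studied by Ma and Chen (2019) and Chen et al. (2026).

Small probabilities give unstable weights, so Mao, Wong and Chen aim at the matrix $\mathcal T_\beta(Z_\star)$ obtained by truncating the entries of $Z_\star$ at $\pm\beta$. They re-estimate $Z_\star$ under the constraint $\|Z\|_\infty\le\beta$, and argue from a comparison of upper bounds that this is preferable to winsorizing the first fit. Their bound involves the rank of $\mathcal T_\beta(Z_\star)$ and the proportion of truncated entries. It does not tend to zero when that proportion is fixed, as in their experiments. Wang et al. (2021) note that the constraint is difficult to analyze and develop weights that avoid it. The standard fast rates for nuclear-norm estimators (Klopp, 2014; Klopp et al., 2015) assume that the true matrix obeys the constraint, which here is violated on purpose.

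We ask how far a winsorized low-rank matrix is from being low-rank, and what this costs the constrained estimator. The answer has three parts.

(i) The $K$th singular value of $\mathcal T_\beta(Z_\star)$ is at most of order $nK^{-1/2-3/(2r)}$ for every bounded rank-$r$ matrix. It has this order for generic latent factors.

(ii) The constrained estimator converges at the rate $(np)^{-3/(r+3)}$, however many entries are truncated. Given a consistent estimate of the mean effect, it remains consistent with no lower bound on the observation probabilities.

(iii) This rate is exact. For a bounded predictor matrix, constrained estimation is therefore polynomially worse than direct winsorization.

Several earlier results bear on (i). Teshima et al. (2019) recover a low-rank matrix from clipped observations, so their target is the unclipped matrix. Treating truncation merely as a Lipschitz link in a latent space model (Chatterjee, 2015; Xu, 2018) leads to the smaller exponent $2/(r+2)$ in place of $3/(r+3)$. The exponent $1/2+3/(2r)$ is familiar from the approximation of zonoids and of shallow ReLU networks (Matoušek, 1996; Bach, 2017; Siegel and Xu, 2024). From Matoušek we take the idea of cells that have small diameter and are also crossed by few hyperplanes.

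Spectral approximation alone does not settle (ii) or (iii). A truncated singular value decomposition need not satisfy the constraint, and the estimator has no closed form. The main work is to construct two different feasible approximations of $\mathcal T_\beta(Z_\star)$, one for each bound.

## 2 Model and Method

### 2.1 General Setup

Let $W=(w_{ij})$ be the $n\times n$ matrix of observation indicators, and let $f(u)=e^u/(1+e^u)$. The observation probabilities are
$$\theta_{ij}=f(\mu_\star+z_{ij}),\qquad Z_\star=(z_{ij}),\qquad \Theta_\star=(\theta_{ij}).$$
Write $p=f(\mu_\star)$ and let $J$ be the matrix of ones. We call $Z$ *centered* if its entries sum to zero. Centering identifies $\mu_\star$. The log-likelihood is
$$\ell_W(M)=\sum_{i,j}\{w_{ij}m_{ij}-\log(1+e^{m_{ij}})\}.$$

The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $d^2(B,B')=\|B-B'\|_F^2/n^2$. The operator $\mathcal T_\beta$ replaces each entry $z$ by $\max\{-\beta,\min(z,\beta)\}$.

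### 2.2 Direct Winsorization and Constrained Estimation

Both procedures are those of Mao, Wong and Chen (2021). The first-stage estimator is
$$(\hat\mu,\hat Z)=\arg\max\{\ell_W(\mu J+Z)-\lambda_0\|Z\|_*:\ |\mu|\le\alpha_1,\ \|Z\|_\infty\le\alpha,\ Z\text{ centered}\}.\tag{2.1}$$
For $0<\beta<\alpha$, direct winsorization returns $\mathcal T_\beta(\hat Z)$. Constrained estimation returns
$$\hat Z_\beta(\lambda)=\arg\max\{\ell_W(\hat\mu J+Z)-\lambda\|Z\|_*:\ \|Z\|_\infty\le\beta\},\tag{2.2}$$
which is unique by strict concavity. Our results on (2.2) allow $\hat\mu$ to be any estimator computed from the same data, or $\mu_\star$ itself.

## 3 Theoretical Properties

The quantities $r$ and $0<\beta<\alpha$ are fixed unless stated otherwise. Positive constants $c,C$ may depend on them and on the laws in C2 below, but not on $n$ or $p$. "With high probability" means with probability tending to one as $n\to\infty$. We use the following conditions.

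**C1.** Given $Z_\star$, the $w_{ij}$ are independent Bernoulli variables with means $\theta_{ij}$. Moreover, $\operatorname{rank}(Z_\star)\le r$, $\|Z_\star\|_\infty\le\alpha$, $p\le1/2$ and $np\ge\log^2n$.

**C2.** We have $z_{ij}=\langle x_i-\xi,y_j\rangle$, where $(x_i)$ and $(y_j)$ are independent i.i.d. samples from two fixed laws with bounded support in $\mathbb R^r$, and the following hold.

- (a) The law of $x_1$ has a bounded density $g$ with $\int|g(x+u)-g(x)|\,dx\le C|u|$ for all $u$.
- (b) For some $x_0,y_0$ with $\langle x_0,y_0\rangle=\beta$, the two laws have densities bounded below near $x_0$ and $y_0$, respectively.
- (c) Either $\xi=0$, or $\mathsf Ex_1=0$ and $\xi=n^{-1}\sum_ix_i$.

**C3.** With high probability, $|\hat\mu-\mu_\star|\le(np)^{-2/5}$.

Condition C2 is what we mean by generic factors, and it is used only for lower bounds. It covers uniform and truncated Gaussian factors on balls, provided $\beta$ lies in the interior of the range of their inner products. The second option in (c) makes $Z_\star$ centered. Lemma 1 below verifies C3 for (2.1).

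### 3.1 The Winsorized Matrix

**Theorem 1.** *(a) If $\operatorname{rank}(Z)\le r$ and $\|Z\|_\infty\le\alpha$, then for all $K\ge1$,*
$$\sum_{a>K}\sigma_a^2\{\mathcal T_\beta(Z)\}\le C_r\alpha^2n^2K^{-3/r},\qquad \sigma_K\{\mathcal T_\beta(Z)\}\le C_r\alpha nK^{-1/2-3/(2r)}.$$

*(b) Under C2, for each $K$, with probability at least $1-C/K-CK/n$,*
$$\sigma_K\{\mathcal T_\beta(Z_\star)\}\ge c\,nK^{-1/2-3/(2r)}.$$

*(c) Over the matrices in (a),*
$$\sup_Z\frac{\|\mathcal T_\beta(Z)\|_*}{n}\asymp\begin{cases}1,&r\le2,\\ \log n,&r=3,\\ n^{(r-3)/(2r)},&r\ge4.\end{cases}$$

Before winsorization, $\|Z\|_*/n\le\alpha\sqrt r$. From rank four onward, truncation can thus increase the nuclear norm by a power of $n$. By (b), it can also raise the rank from one to order $n$.

### 3.2 Constrained Estimation

**Theorem 2.** *Assume C1, where $\alpha$ may depend on $n$ in any way. Let $\lambda=\kappa\sqrt{np}$ with fixed $\kappa\ge4e^{\beta/2}$. With high probability, uniformly in $Z_\star$,*
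$$d^2\{\hat Z_\beta(\lambda),\mathcal T_\beta(Z_\star)\}\le C\min\left\{\alpha^{\frac{2r}{r+3}}(np)^{-\frac3{r+3}},\ (np)^{-\frac1{r+1}}\right\}+C(\hat\mu-\mu_\star)^2,$$
*where $C$ depends only on $r$, $\beta$ and $\kappa$.*

Unlike Theorem 3 of Mao, Wong and Chen (2021), this bound involves neither the rank of the winsorized matrix nor the number of truncated entries. The second term of the minimum supports their motivation for the constraint. Apart from their effect on $\hat\mu$, extreme probabilities cannot destroy consistency. The next theorem shows that the first term is the exact rate for fixed $\alpha$.

**Theorem 3.** *Assume C1–C3. With high probability,*
$$\inf_{\lambda\ge4e^{\beta/2}\sqrt{np}}d^2\{\hat Z_\beta(\lambda),\mathcal T_\beta(Z_\star)\}\ge c\,(np)^{-3/(r+3)}.$$

Theorem 3 covers the usual range, in which the penalty dominates the spectral norm of the noise. A data-driven rule might select a smaller penalty. Under sparse observation, and if $\beta$ is not small, this cannot improve the worst case.

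**Theorem 4.** *Suppose $\log16<\beta<\alpha$, $p\to0$ and $np\ge\log^2n$. There is a sequence of centered matrices $Z_\star$ of rank at most $r$, with $\|Z_\star\|_\infty\le\alpha$, such that under C1 and C3, with high probability,*
$$\inf_{\lambda\ge0}d^2\{\hat Z_\beta(\lambda),\mathcal T_\beta(Z_\star)\}\ge c\,(np)^{-3/(r+3)}.$$

The infimum is taken after seeing the data, so the bound covers AIC, cross-validation and oracle tuning. By Lagrange duality, it also covers the version of (2.2) in which the penalty is replaced by a nuclear-norm ball of any radius. That is the version analyzed by Mao, Wong and Chen.

### 3.3 Comparison with Direct Winsorization

The benchmark follows from standard arguments (Koltchinskii, Lounici and Tsybakov, 2011; Klopp et al., 2015). We include a proof because $\mu$ is unpenalized and $p$ may vanish.

**Lemma 1.** *Assume C1, with $Z_\star$ centered and $|\mu_\star|\le\alpha_1$. Take $\lambda_0=4e^{\alpha/2}\sqrt{np}$ in (2.1). With high probability,*
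$$(\hat\mu-\mu_\star)^2+d^2\{\mathcal T_\beta(\hat Z),\mathcal T_\beta(Z_\star)\}\le \frac C{np}.$$

For centered generic factors, re-estimation with the penalty of Theorem 2 therefore multiplies the error by at least a constant times $(np)^{r/(r+3)}$. The convergence exponent falls from $1$ to $3/4$ at rank one, and to $3/13$ at rank ten.

The same comparison holds for the normalized inverse probability weights. Indeed, the derivative of $u\mapsto p/f(\mu_\star+u)$ is $-(1-p)e^{-u}$, which is bounded and bounded away from zero on bounded intervals.

## 4 Concluding Remarks

The order of regularization and truncation matters. Direct winsorization penalizes a matrix that is low-rank. Constrained estimation penalizes a matrix whose singular values decay only polynomially, and it converges like a nonparametric estimator of smoothness $3/2$ in dimension $r$. In return, its consistency does not depend on how extreme the probabilities are.

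Our results concern the probabilities and the weights. They do not give a lower bound for the completed target matrix. We have not determined the exact rate for diverging $\alpha$. Penalties below the noise level are treated only in the setting of Theorem 4.

## Supplementary Material

### S1 Preliminaries and Proof of Lemma 1

Write $T=(t_{ij})=\mathcal T_\beta(Z_\star)$ and $\ell(Z)=\ell_W(\hat\mu J+Z)$. Functions act entrywise, so $\nabla\ell(Z)=W-f(\hat\mu+Z)$. Call $Z$ *feasible* if $\|Z\|_\infty\le\beta$. Let $H_K$ denote the rank-$K$ truncated singular value decomposition of $H$, and put $\Psi_K(H)=\|H-H_K\|_F^2$.

Since $p\le1/2$,
$$f(\mu_\star+u)\le pe^{\max(u,0)},\qquad \tfrac12pe^{-|u|}\le f'(\mu_\star+u)\le pe^{|u|}.\tag{S.1}$$

We use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to a symmetric dilation. If $X$ has independent mean-zero entries in $[-1,1]$, and the variances in every row and column sum to at most $v$, then
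$$\|X\|\le3\sqrt v+C\sqrt{\log n}\quad\text{with probability at least }1-1/n.\tag{S.2}$$

Realize $w_{ij}=\mathbb I\{u_{ij}\le\theta_{ij}\}$ with independent uniform variables $u_{ij}$. Set
$$w'_{ij}=\mathbb I\{u_{ij}\le f(\mu_\star+t_{ij})\},\qquad \Xi=W'-f(\mu_\star+T).$$
If $w_{ij}>w'_{ij}$ then $t_{ij}=\beta$, and if $w_{ij}<w'_{ij}$ then $t_{ij}=-\beta$. Hence
$$\langle W-W',Z-T\rangle\le0\quad\text{for every feasible }Z.\tag{S.3}$$
By (S.1) and (S.2), $\|\Xi\|\le4e^{\beta/2}\sqrt{np}$ with high probability, whatever $\alpha$ is.

The next lemma is the usual dual certificate argument, with the remainder $H-H_K$ retained.

**Lemma 2.** *If $\|X\|\le\lambda$, then for all matrices $H,\Delta$ and all $K$,*
$$\lambda\|H+\Delta\|_*\ge\lambda\|H_K\|_*+\langle X,H-H_K\rangle+\langle X,\Delta\rangle-3\lambda\sqrt K\|\Delta\|_F.$$

*Proof.* We may assume $K\le n$. Let $U,V$ hold the leading $K$ singular vectors of $H$, with projections $P_U,P_V$. Put $Y=\lambda UV^\top+P_U^\perp XP_V^\perp$. Then $\|Y\|\le\lambda$, so the left side is at least $\langle Y,H+\Delta\rangle$. We have $\langle Y,H\rangle=\lambda\|H_K\|_*+\langle X,H-H_K\rangle$. Also,
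$$X-Y=P_UX+P_U^\perp XP_V-\lambda UV^\top$$
has Frobenius norm at most $3\lambda\sqrt K$. ∎

*Proof of Lemma 1.* Let $X=W-\Theta_\star$. With high probability $\|X\|\le\lambda_0$. The derivative of $\ell_W(\mu J+\hat Z)$ in $\mu$ is
$$\langle X,J\rangle+\sum_{i,j}\{\theta_{ij}-f(\mu+\hat z_{ij})\}.$$
The first term has modulus at most $n\lambda_0=o(n^2p)$. When $|\mu-\mu_\star|\ge2\alpha+1$, the second has modulus at least $cn^2p$ and the sign of $\mu_\star-\mu$. As $|\mu_\star|\le\alpha_1$, it follows that $|\hat\mu-\mu_\star|\le2\alpha+1$.

Put $D=(\hat\mu-\mu_\star)J+(\hat Z-Z_\star)$. The two summands are orthogonal. Optimality, the curvature bound in (S.1), and Lemma 2 with $H=Z_\star$ give
$$cp\|D\|_F^2\le\lambda_0n|\hat\mu-\mu_\star|+3\lambda_0\sqrt r\|\hat Z-Z_\star\|_F\le4\lambda_0\sqrt r\|D\|_F.$$
Thus $\|D\|_F^2\le Cn/p$. Finally, $\mathcal T_\beta$ is a contraction in Frobenius norm. ∎

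### S2 Proof of Theorem 1

We use the weighted cutting lemma (Chazelle and Friedman, 1990; Matoušek, 1992). Take finitely many hyperplanes in $\mathbb R^r$ with nonnegative weights of total at most one, and let $q\ge1$. Then $\mathbb R^r$ can be covered by at most $C_rq^r$ closed, full-dimensional convex cells, such that the hyperplanes meeting the interior of any one cell have total weight at most $1/q$.

**Lemma 3.** *Let $\operatorname{rank}(Z)\le r$, $\|Z\|_\infty\le\alpha$ and $T=\mathcal T_\beta(Z)$. For every integer $q\ge1$ there is a matrix $B$ of rank at most $C_rq^r$ with $t_{ij}\le b_{ij}\le\beta$ for all $i,j$. It differs from $T$ in at most $4n^2/q$ entries, and at each of these entries*
$$b_{ij}-t_{ij}\le7r^2\alpha/q,\qquad |z_{ij}-t_{ij}|\le7r^2\alpha/q.$$

*Proof.* Choose a basis of maximal volume among the columns of $Z$. By Cramer's rule, $z_{ij}=\langle x_i,y_j\rangle$ with $x_i\in[-\alpha,\alpha]^r$ and $y_j\in[-1,1]^r$.

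Give weight $1/(4n)$ to each hyperplane $\langle x,y_j\rangle=\pm\beta$ with $y_j\ne0$. Give weight $1/(6rq)$ to each hyperplane on which one coordinate equals $\alpha l/q$, for integers $|l|\le q$. Apply the cutting lemma, and assign each row to one cell containing its factor.

The interior of a cell meets at most $6r$ hyperplanes of the second kind. Two row factors in that cell therefore differ by at most $7r\alpha/q$ in each coordinate. Their entries in any column differ by at most $7r^2\alpha/q$.

Fix a cell and a column $j$. If the corresponding entries $z_{ij}$ all lie in one of $(-\infty,-\beta]$, $[-\beta,\beta]$ and $[\beta,\infty)$, put $b_{ij}=t_{ij}$. Otherwise, let $b_{ij}$ be the maximum of $t_{i'j}$ over the rows $i'$ of the cell.

In the second case, the entries lie strictly on both sides of $\beta$ or of $-\beta$. This gives the two displayed bounds. It also forces a hyperplane of the first kind through the interior of the cell, which happens for at most $4n/q$ columns.

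In both cases $b_{ij}$ is an affine function of $x_i$ within the cell. Each cell therefore contributes at most $r+1$ to the rank. ∎

*Proof of (a).* Lemma 3 gives $\|T-B\|_F^2\le C_r\alpha^2n^2q^{-3}$. Take the largest $q$ for which its rank bound is at most $K$. If there is none, $K$ is bounded and $\|T\|_F\le\alpha n$ suffices. The second assertion follows from $(K/2)\sigma_K^2\le\Psi_{\lfloor K/2\rfloor}(T)$. ∎

For (b) we need a lower bound in the column variable.

**Lemma 4.** *Under C2 there are $\rho,c_1>0$ and a neighborhood $\mathcal U$ of $y_0$ such that $\langle a,y\rangle>0$ whenever $|a-x_0|\le2\rho$ and $y\in\mathcal U$, and the following holds. Let the points $a_l$ lie within $2\rho$ of $x_0$, at mutual distances at least $h$. If $\sum_lv_l=0$ and $\sum_lv_la_l=0$, then*
$$\mathsf E\Big[\mathbb I\{y_1\in\mathcal U\}\Big\{\sum_lv_l\,\mathcal T_\beta(\langle a_l,y_1\rangle)\Big\}^2\Big]\ge c_1h^3\sum_lv_l^2.$$

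*Proof.* Write $y=\beta\omega/s$ with $|\omega|=1$ and $s>0$. The point $y_0$ corresponds to $(\omega_0,s_0)$ with $s_0=\langle x_0,\omega_0\rangle$.

Choose a small compact interval $I\subset(0,\infty)$ around $s_0$. Then choose $\rho$ and a cap $\Omega$ around $\omega_0$ so small that $\langle a,\omega\rangle\in I$ whenever $|a-x_0|\le2\rho$ and $\omega\in\Omega$. For $r=1$, take $\Omega=\{\omega_0\}$ with counting measure. Let $\mathcal U$ correspond to $\Omega\times I$. On this set the law of $(\omega,s)$ dominates $c\,d\omega\,ds$.

For $z>0$ we have $\mathcal T_\beta(z)=z-(z-\beta)_+$. The sum inside the square therefore equals $-(\beta/s)\phi_\omega(s)$, where
$$\phi_\omega(s)=\sum_lv_l(\langle a_l,\omega\rangle-s)_+.$$
The two conditions on $v$ make $\phi_\omega$ vanish outside $I$. Its Fourier transform at $\tau$ is $-\tau^{-2}F(\tau\omega)$, where $F(\zeta)=\sum_lv_le^{-\mathrm i\langle a_l,\zeta\rangle}$. Let $\mathcal K$ be the cone generated by $\Omega$. Plancherel's theorem and polar coordinates give
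$$\int_\Omega\int_I\phi_\omega(s)^2\,ds\,d\omega\ge\frac1{2\pi}\int_{\mathcal K}|\zeta|^{-r-3}|F(\zeta)|^2\,d\zeta.\tag{S.4}$$

We now use the argument behind the inequality of Ingham (1936). Fix a nonzero smooth function $0\le\psi\le1$ supported in the unit ball. For any $\zeta_0$, expanding the square gives
$$\int\psi\Big\{\frac{h(\zeta-\zeta_0)}L\Big\}|F(\zeta)|^2d\zeta\ge\Big(\frac Lh\Big)^r\Big[\hat\psi(0)-\max_l\sum_{l'\ne l}\Big|\hat\psi\Big\{\frac{L(a_l-a_{l'})}h\Big\}\Big|\Big]\sum_lv_l^2.$$
The points are $h$-separated and $\hat\psi$ decays rapidly. So the bracket is at least $\hat\psi(0)/2$ for a large constant $L=L(r)$.

The cone $\mathcal K$ contains a ball of radius $L/h$ on which $|\zeta|\le C/h$. Hence (S.4) is at least $ch^{r+3}h^{-r}\sum_lv_l^2$. ∎

*Proof of (b).* Tile a fixed cube lying within $\rho$ of $x_0$ by $k=m^r$ congruent cubes. Write their side as $(2r+4)h$, so that $h\asymp k^{-1/r}$. In each cube mark $r+2$ subcubes of side $h$, with all marked subcubes at least $h$ apart. Split the rows into $\lfloor n/k\rfloor$ batches of size $k$, discarding the remainder.

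Fix a batch. Call a cube *full* if each of its marked subcubes contains a factor $x_i$ from the batch. Each marked subcube has probability at least $c/k$. For $k\ge r+2$, each cube is therefore full with probability at least a constant $c_2>0$.

Changing one factor changes the number $N$ of full cubes by at most one. By the Efron–Stein and Chebyshev inequalities, $N\ge c_2k/2$ with probability at least $1-C/k$. Also, $|\xi|\le\rho$ with probability at least $1-C/n$. Condition on row factors for which both events hold.

In each full cube, select one row from each marked subcube. Choose a unit vector supported on these $r+2$ rows that annihilates affine functions of their factors. The resulting $N$ vectors are orthonormal. For $y\in\mathcal U$, let $u(y)\in\mathbb R^N$ list their inner products with the column $\{\mathcal T_\beta(\langle x_i-\xi,y\rangle)\}_i$. Put $u(y)=0$ for $y\notin\mathcal U$.

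Every coordinate of $u(y)$ is $O(h)$. It vanishes unless the hyperplane $\langle x-\xi,y\rangle=\beta$ meets the corresponding cube, and a hyperplane meets $O(kh)$ cubes. Thus $|u(y)|^2\le Ckh^3$. Define
$$\Sigma=\mathsf E\,u(y_1)u(y_1)^\top,\qquad \hat\Sigma=n^{-1}\sum_ju(y_j)u(y_j)^\top.$$
Lemma 4 gives $\Sigma\succeq c_1h^3I_N$, and independence gives $\mathsf E\|\hat\Sigma-\Sigma\|_F^2\le Ck^2h^6/n$.

If more than $N/2$ eigenvalues of $\hat\Sigma$ are below $c_1h^3/2$, the Hoffman–Wielandt inequality gives $\|\hat\Sigma-\Sigma\|_F^2\ge ckh^6$. This has probability at most $Ck/n$. So, except with probability $C/k+Ck/n$, the rows of $T$ in the batch form a matrix with at least $c_2k/4$ squared singular values of size at least $c_1nh^3/2$. By Markov's inequality, half of the batches have this property, except with twice that probability.

Take the smallest $m$ with $k\ge\max(8K/c_2,r+2)$. We may assume $k\le n$, since otherwise the claim is vacuous for large $C$. A rank-$K$ approximation of $T$ restricts to one on each batch, so
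$$\Psi_K(T)\ge c\,(n/k)\,k\,nh^3\ge c_3n^2K^{-3/r}.$$
By (a), $\Psi_{LK}(T)\le(c_3/2)n^2K^{-3/r}$ for a large constant integer $L$. Hence $LK\sigma_K^2(T)\ge(c_3/2)n^2K^{-3/r}$. ∎

*Proof of (c).* The upper bounds follow by summing (a). For the lower bounds, fix $0<\delta<1$ with $\beta(1+\delta)^2\le\alpha$. Take $\xi=0$ and
$$x_i\ \text{and}\ y_j/\beta\quad\text{uniform on the ball of radius }\delta\text{ about }e_1=(1,0,\dots,0).\tag{S.5}$$
Then C2 holds and $\|Z_\star\|_\infty\le\alpha$. By (b), $\mathsf E\sigma_K(T)\ge cnK^{-1/2-3/(2r)}$ for $4C\le K\le n/(4C)$. Sum over this range. ∎

### S3 Proof of Theorem 2

We may assume $|\hat\mu-\mu_\star|\le1$, because the loss never exceeds $4\beta^2$. No constant in this proof depends on $\alpha$.

Take $B$ from Lemma 3 and put $\varepsilon_q=q^{-1}\min(1,\alpha/q)^2$. Then $\|T-B\|_F^2\le Cn^2\varepsilon_q$. Let $\Delta=\hat Z_\beta(\lambda)-B$. By (S.3),
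$$\langle W-W',\Delta\rangle\le G:=\sum_{i,j}(w'_{ij}-w_{ij})(b_{ij}-t_{ij}).$$

Entries with $z_{ij}\ge\beta$ do not contribute to $G$, because $b_{ij}=t_{ij}$ there. Entries with $|z_{ij}|\le\beta$ do not contribute, because $w_{ij}=w'_{ij}$. For $z_{ij}<-\beta$, the difference $w'_{ij}-w_{ij}$ is Bernoulli with mean at most $p\min(1,t_{ij}-z_{ij})$. Hence $\mathsf EG\le Cn^2p\varepsilon_q$ and $\operatorname{var}(G)\le2\beta\mathsf EG$. It follows that $G\le2\mathsf EG+n$ with probability at least $1-2\beta/n$.

Since $B$ is feasible, optimality and (S.1) give
$$\lambda(\|B+\Delta\|_*-\|B\|_*)\le\ell(B+\Delta)-\ell(B)\le\langle W-f(\hat\mu+B),\Delta\rangle-cp\|\Delta\|_F^2.$$
Decompose
$$W-f(\hat\mu+B)=(W-W')+\Xi+\{f(\mu_\star+T)-f(\hat\mu+B)\}.$$
Lemma 2, with $H=B$, $X=\Xi$ and $K=\operatorname{rank}(B)$, yields
$$cp\|\Delta\|_F^2\le G+C\{\lambda q^{r/2}+p\|T-B\|_F+np|\hat\mu-\mu_\star|\}\|\Delta\|_F.$$
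Consequently,
$$d^2\{\hat Z_\beta(\lambda),T\}\le C\Big\{\frac{q^r}{np}+\varepsilon_q+(\hat\mu-\mu_\star)^2\Big\}.$$
Take $q=\lceil(\alpha^2np)^{1/(r+3)}\rceil$ or $q=\lceil(np)^{1/(r+1)}\rceil$. ∎

### S4 Proof of Theorem 3

We construct a feasible competitor by averaging nearby rows of $T$. It loses little likelihood, but saves enough nuclear norm to beat every feasible matrix close to $T$. For feasible $B$, define
$$R(B)=\sum_{i,j}|z_{ij}-b_{ij}|\,|t_{ij}-b_{ij}|.$$
Since $t_{ij}$ lies between $z_{ij}$ and $b_{ij}$, we have $R(B)\ge\|T-B\|_F^2$.

**Lemma 5.** *Let $x_1,\dots,x_n$ be as in C2, with $h\to0$ and $nh^{r+2}\to\infty$. With high probability there is a symmetric stochastic matrix $\Phi$ of rank at most $Ch^{-r}$ with the following property. For all $y,\xi$ in a fixed ball, the vectors given by $z_i=\langle x_i-\xi,y\rangle$, $t=\mathcal T_\beta(z)$ and $b=\Phi t$ satisfy*
$$\sum_i|z_i-b_i|\,|t_i-b_i|\le Cnh^3.$$
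*The constant does not depend on the sequence $h$.*

*Proof.* For $a\in h\mathbb Z^r$, let $\varphi_a(x)=\prod_{l=1}^r(1-|x^{(l)}-a^{(l)}|/h)_+$. These functions satisfy $\sum_a\varphi_a(x)=1$ and $\sum_a\varphi_a(x)a=x$. Only $O(h^{-r})$ of them meet the support of $g$. Put $n_a=\sum_i\varphi_a(x_i)$ and
$$\Phi_{ii'}=\sum_{a:\,n_a>0}\varphi_a(x_i)\varphi_a(x_{i'})/n_a.$$
This matrix is symmetric and stochastic, and has the required rank.

We first show that $\Phi$ nearly preserves linear functions. Let $v_a=\sum_i\varphi_a(x_i)(x_i-a)$, so that $|v_a|\le Chn_a$. By Jensen's inequality,
$$\sum_i\Big|\sum_{i'}\Phi_{ii'}x_{i'}-x_i\Big|^2=\sum_i\Big|\sum_a\varphi_a(x_i)\frac{v_a}{n_a}\Big|^2\le\sum_a\frac{|v_a|^2}{n_a}\le Ch\sum_a|v_a|.\tag{S.6}$$
Let $\bar g_a$ be the average of $g$ over $Q_a=a+[-h,h]^r$. Since $\int\varphi_a(x)(x-a)\,dx=0$, C2(a) gives
$$\sum_a|\mathsf Ev_a|\le Cnh\sum_a\int_{Q_a}|g-\bar g_a|\le Cnh\sup_{\|u\|_\infty\le2h}\int|g(x+u)-g(x)|\,dx\le Cnh^2.$$
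Also $\sum_a\mathsf E|v_a-\mathsf Ev_a|^2\le Cnh^2$. By the Cauchy–Schwarz inequality,
$$\mathsf E\sum_a|v_a-\mathsf Ev_a|\le Ch\sqrt{nh^{-r}}=o(nh^2).$$
Thus (S.6) is at most $Cnh^3$ with high probability. By Chernoff's bound, we may also assume that every lattice cube of side $h$ contains at most $Cnh^r$ factors.

Now fix $y$ and $\xi$. There is a constant $C'$ such that $\Phi_{ii'}>0$ implies $|z_i-z_{i'}|\le C'h$. There are three cases.

- If $|z_i|>\beta+C'h$, then $b_i=t_i$ and the term is zero.
- If $|z_i|<\beta-C'h$, then $t_i=z_i$ and $b_i-z_i=\langle\sum_{i'}\Phi_{ii'}x_{i'}-x_i,y\rangle$. These terms sum to at most $Cnh^3$ by (S.6).
- Otherwise the term is $O(h^2)$. Such an index can exist only if $|y|\ge c$, and its factor then lies in one of two slabs of width $O(h)$. Within the bounded support, these slabs meet $O(h^{1-r})$ lattice cubes. So there are $O(nh)$ such indices. ∎

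The next lemma is stated so that it also serves for Theorem 4.

**Lemma 6.** *For any $c_0,C_0>0$ there are $\eta,\epsilon>0$ such that the following holds with $h=(\eta/np)^{1/(r+3)}$. Assume C1 and C3, with $Z_\star$ non-random. Suppose an integer $k\ge h^{-r}$ and a non-random feasible matrix $B$ satisfy*
$$\|B\|_*\le\|T_k\|_*,\qquad R(B)\le C_0n^2h^3,\qquad \sigma_{2k}(T)\ge c_0nk^{-1/2}h^{3/2}.\tag{S.7}$$
*Let $X$ be $\Xi$ with at most $2nh^3$ prescribed rows replaced by zero. Then, with high probability,*
$$d^2\{\hat Z_\beta(\lambda),T\}\ge\epsilon^2h^3\quad\text{for all }\lambda\ge\max(\|X\|,\sqrt{np}).$$

*Proof.* No constant below depends on $\eta$. Put $\Delta=\hat Z_\beta(\lambda)-T$. Concavity, (S.1) and (S.3) give
$$\ell(T+\Delta)-\ell(T)\le\langle W-f(\hat\mu+T),\Delta\rangle\le\langle\Xi,\Delta\rangle+Cnp|\hat\mu-\mu_\star|\,\|\Delta\|_F.$$
Using the gradient at $B$ in the same way,
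$$\ell(T)-\ell(B)\le\langle W-\Theta_\star,T-B\rangle+CpR(B)+Cnp|\hat\mu-\mu_\star|\,\|T-B\|_F.$$
By optimality, the two left sides sum to at least $\lambda(\|T+\Delta\|_*-\|B\|_*)$. Apply Lemma 2 with $H=T$ and $K=2k$, and note that $\|T_{2k}\|_*-\|B\|_*\ge k\sigma_{2k}(T)$. We obtain
$$\begin{aligned}\lambda\{k\sigma_{2k}(T)-3\sqrt{2k}\|\Delta\|_F\}\le{}&\langle\Xi-X,\Delta\rangle-\langle X,T-T_{2k}\rangle+\langle W-\Theta_\star,T-B\rangle\\&+CpR(B)+Cnp|\hat\mu-\mu_\star|(\|\Delta\|_F+\|T-B\|_F).\end{aligned}\tag{S.8}$$

Let $V=n^2ph^3$, which tends to infinity. The first inner product is at most $2\beta$ times the sum of the absolute entries of $\Xi-X$. That sum has mean and variance $O(V)$. The second and third inner products have mean zero and variance $O(V)$, by Theorem 1(a) and (S.7). All three are therefore at most $CV$ in modulus, on a high-probability event that does not depend on $\lambda$. By C3 we may also assume $|\hat\mu-\mu_\star|\le h^{3/2}$, since $3/\{2(r+3)\}\le3/8<2/5$.

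Set $\epsilon=\min(1,c_0/10)$. If $\|\Delta\|_F\le\epsilon nh^{3/2}$, then (S.7) and (S.8) give
$$\tfrac12c_0\lambda n\sqrt k\,h^{3/2}\le Cn^2ph^3.$$
Hence $\lambda\le C_1np\,h^{(r+3)/2}=C_1\sqrt{\eta np}$. For $\eta<C_1^{-2}$ this contradicts $\lambda\ge\sqrt{np}$. ∎

*Proof of Theorem 3.* For any fixed $\eta$, the choice $h=(\eta/np)^{1/(r+3)}$ satisfies $h\to0$ and $nh^{r+2}\to\infty$. Take $\Phi$ from Lemma 5 and put $B=\Phi T$. Let $k=\lceil Ch^{-r}\rceil$, with $C\ge1$, bound the rank of $\Phi$.

The matrix $B$ is feasible because $\Phi$ is stochastic. Since $\Phi$ is doubly stochastic, $\|\Phi\|\le1$. Thus $\sigma_a(B)\le\sigma_a(T)$ for $a\le k$, and $\sigma_a(B)=0$ for $a>k$. This proves the first inequality of (S.7). Lemma 5 and Theorem 1(b) give the other two with high probability, with $C_0$ and $c_0$ independent of $\eta$.

Choose $\eta$ as in Lemma 6, and apply that lemma conditionally on the factors with $X=\Xi$. ∎

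### S5 Proof of Theorem 4

We embed a generic block in a matrix whose noise level is about that of $Z_\star=0$. We then add a few frequently observed rows, which are estimated badly under small penalties.

*Construction.* Since $e^{\beta/2}>4$, we can fix $0<\gamma\le1/4$ such that
$$e^{4\gamma\alpha}+\gamma e^\beta\le\tfrac32,\qquad(1-2\gamma)(\beta-\gamma)e^{\beta-\gamma}-2\gamma\beta>4\beta e^{\beta/2}.\tag{S.9}$$
Let $h=(\eta/np)^{1/(r+3)}$, and define $z_{ij}=\langle x_i,y_j\rangle$ from the following factors.

- The first $\lfloor\gamma n\rfloor$ rows and the first $\lfloor\gamma n\rfloor$ columns have factors drawn as in (S.5).
- All other columns have factor $-\beta e_1$.
- A further $\lceil nh^3\rceil$ rows, called *heavy*, have factor $-e_1$.
- The remaining rows share one factor, chosen so that all row factors sum to zero.

For large $n$, the entries in the last group of rows have modulus at most $4\gamma\alpha$. Thus $Z_\star$ is centered, has rank at most $r$, and satisfies $\|Z_\star\|_\infty\le\alpha$. A heavy row equals $\beta$ in at least $(1-\gamma)n$ columns and is negative elsewhere.

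Let $\Phi$ act as in Lemma 5 on the first group of rows, and by plain averaging on each of the other two groups. This adds two to its rank and leaves those two groups of rows of $T$ unchanged. Theorem 1(b) applies to the leading block, and the singular values of a submatrix are lower bounds for those of $T$.

As in S4, the matrix $B=\Phi T$ therefore satisfies (S.7) with high probability, with constants independent of $\eta$. Choose $\eta$ by Lemma 6, and fix one such realization of the factors for each large $n$.

*Penalties $\lambda\ge4\sqrt{np}$.* Let $X$ be $\Xi$ with the heavy rows replaced by zero. Outside the heavy rows, every row and column of $T$ has at most $\gamma n$ entries exceeding $4\gamma\alpha$. By (S.1) and (S.9), the row and column variance sums of $X$ are at most $3np/2$. Since $3\sqrt{3/2}<4$, (S.2) gives $\|X\|\le4\sqrt{np}$ with high probability. Lemma 6 proves the bound for all these penalties.

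*Penalties $\lambda<4\sqrt{np}$.* Write $\hat Z_\beta(\lambda)=(\hat z_{ij})$. The feasible set is a product of intervals containing zero. The optimality conditions therefore provide a subgradient $S=(s_{ij})$ of the nuclear norm at $\hat Z_\beta(\lambda)$ with
$$\{w_{ij}-f(\hat\mu+\hat z_{ij})-\lambda s_{ij}\}\hat z_{ij}\ge0\quad\text{for all }i,j.$$
Every such subgradient has $\|S\|\le1$ and makes $\hat Z_\beta(\lambda)S^\top$ positive semidefinite. In particular, $\sum_js_{ij}^2\le1$ and $\sum_js_{ij}\hat z_{ij}\ge0$. Summing over the unobserved entries of row $i$ gives
$$\sum_{j:\,w_{ij}=0}\hat z_{ij}f(\hat\mu+\hat z_{ij})\le\lambda\sum_{j:\,w_{ij}=1}s_{ij}\hat z_{ij}\le\lambda\beta\Big(\sum_jw_{ij}\Big)^{1/2}.\tag{S.10}$$

By Chernoff's bound, with high probability every heavy row has at most $\{1+o(1)\}e^\beta np=o(n)$ observed entries. For these rows, the right side of (S.10) is at most $\{4\beta e^{\beta/2}+o(1)\}np$. By C3 and $p\to0$, we also have $f(\hat\mu+z)=\{1+o(1)\}pe^z$ uniformly for $|z|\le\beta$.

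Suppose a heavy row had $\hat z_{ij}\ge\beta-\gamma$ in at least $(1-2\gamma)n$ columns. The left side of (S.10) would then be at least
$$\{(1-2\gamma)(\beta-\gamma)e^{\beta-\gamma}-2\gamma\beta-o(1)\}np,$$
contradicting (S.9). So each heavy row has at least $\gamma n$ columns with $t_{ij}=\beta$ and $\hat z_{ij}<\beta-\gamma$. There are at least $nh^3$ heavy rows, and hence $d^2\{\hat Z_\beta(\lambda),T\}\ge\gamma^3h^3$.

The events used do not depend on $\lambda$. Since $h^3=(\eta/np)^{3/(r+3)}$, the two ranges together prove the theorem. ∎
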